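# Stable Lotteries for the Single Machine Scheduling Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every point of the single machine scheduling polytope is the mean of a lottery over schedules, and Hoeksma, Manthey and Uetz showed how to compute such a lottery. We ask how much the drawn schedule has to change when the point changes. The stretch of a rule that preserves means exactly is the worst ratio between the expected number of swapped job pairs and the $\ell_1$-distance of the two points, both weighted by processing times. For $n$ jobs with arbitrary positive processing times, we prove that every such rule has stretch at least $\frac12\lfloor\log_2 n\rfloor$. We give a rule with stretch at most $\ln(P/p_{\min})$, where $P$ is the total and $p_{\min}$ the smallest processing time. It uses at most $2n-1$ schedules per point. Hence the optimal stretch is $\Theta(\log n)$ whenever the processing times are within a polynomial factor of each other. For the permutahedron, the two bounds differ asymptotically by a factor $2\ln 2<1.39$. A second rule has stretch $O(\log^{3/2}n)$ for all processing times.

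## Introduction

Let $Q$ be the single machine scheduling polytope of $n\ge2$ jobs with positive processing times $p_j$. Its vertices are the half time vectors of the $n!$ schedules without idle time. The polytope of completion times is a translate of $Q$, so everything below applies to it as well. Writing $x\in Q$ as a convex combination of vertices amounts to finding a random schedule with mean $x$. We want to do this for all $x$ at once, in such a way that nearby points receive nearby schedules.

We measure vectors by $\|x\|=\sum_j p_j|x_j|$. We compare schedules $v,v'$ by the weighted Kendall distance $d(v,v')$, which is the sum of $p_ip_j$ over the pairs of jobs that they order differently. A *lottery rule* is a family of random schedules $V(x)$, $x\in Q$, on a common probability space, with $\mathbb E\,V(x)=x$. Its *stretch* is the least $L$ such that

$$\mathbb E\,d\big(V(x),V(y)\big)\le L\,\|x-y\|\qquad\text{for all }x,y\in Q .$$

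Our question is how small the stretch can be. Since $d(v,v')\le\|v-v'\|\le 2d(v,v')$ [5, 15], using the norm on both sides would change the answer by a factor of at most two.

*Motivation.* In mechanism design for sequencing, a linear program assigns a point of $Q$ to the reports of the jobs, and a lottery then implements this point [13]. If a report is corrected, the point moves. One would like the realized schedule to be disturbed only in proportion to that move. The same wish arises whenever a fractional schedule is revised over time and resequencing is costly.

The decomposition algorithm of Hoeksma, Manthey and Uetz [12] does not have this property. If $x$ tends to the center of $Q$ along the segment from a vertex $v$, their lottery tends to a fair choice between $v$ and its reversal. For $n\ge3$ this limit depends on $v$, so the stretch is infinite.

*Related Work & Preliminaries.* The algorithm in [12] runs in $O(n^2)$ time and uses at most $n$ schedules. It extends an algorithm of Yasutake et al. [19] for the permutahedron, which is the case $p_j=1$. Aldous and Kolesnik [1] and Guo, Juillet and Tang [11] construct random tournaments with prescribed mean scores. These works are concerned with realizing one given point.

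Stretch has been studied for other polytopes under the name *correlated sampling*. The simplex admits stretch two [14]. For the hypersimplex of $k$-subsets of an $n$-set, Chen et al. [4] obtained $O(\log n)$, and Naor et al. [17] obtained $O(\log k)$. Constant stretch follows from the work of Anari, Haqi and Ma [2] and Cesari and Colomboni [3].

For permutations, Fotakis et al. [6] round doubly stochastic matrices so that the expected Kendall distance is $O(\log^2 n)$ times a transport distance between the matrices. Their rounding serves a covering objective and is not required to preserve expected positions. We are not aware of earlier bounds on the optimal stretch with exact means for the permutahedron or the scheduling polytope.

*Contribution & Main Ingredients.* Let $P=\sum_jp_j$, and let $L^*(p)$ be the infimum of the stretch over all lottery rules. For all positive processing times we show that

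$$\tfrac12\lfloor\log_2 n\rfloor\;\le\;L^*(p)\;\le\;\min\Big\{\ln\frac{P}{p_{\min}},\ \big(2+\sqrt{2\ln n}\,\big)\ln n\Big\}.$$

Thus, in contrast to the hypersimplex, the logarithm cannot be removed. The bounds have the same order when $p_{\max}/p_{\min}$ is polynomial in $n$. In general they leave a gap of $O(\sqrt{\log n})$.

For the upper bounds, we shrink the processing times until a constraint becomes tight, split the jobs along that constraint, and recurse. Such splitting is familiar from Fujishige's lexicographically optimal bases [8]. If the jobs shrink proportionally, we recover the face centers used in [12]. Their algorithm therefore becomes stable once these centers are resolved into schedules differently. If all jobs shrink at the same absolute rate, we get a new decomposition, whose stretch is polylogarithmic regardless of $p$.

For the lower bound, we average the derivative of an arbitrary rule over a box whose sides have very different lengths. Linearization by averaging is a standard idea for Lipschitz maps [16], and the separation of scales resembles the chronogram method of Fredman and Saks [7].

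## 1. The Scheduling Polytope and Flows

Let $N=\{1,\dots,n\}$. For a vector $y$ and a set $T$, write $y(T)=\sum_{j\in T}y_j$. We identify a schedule with its half time vector $v$, where $v_j$ is $p_j/2$ plus the processing time of the jobs before $j$.

Given a schedule, let $\sigma_{ij}=1$ if $i$ comes after $j$, let $\sigma_{ij}=-1$ if $i$ comes before $j$, and let $\sigma_{ii}=0$. Define $z(x)_i=p_i(2x_i-P)$. Then

$$z(v)_i=\sum_j p_ip_j\sigma_{ij}\qquad\text{and}\qquad\|z(x)-z(y)\|_1=2\|x-y\|. \tag{1}$$

The first identity underlies the description of $Q$ as a zonotope [18].

A *flow* on $C\subseteq N$ is an antisymmetric matrix $\varphi$ indexed by $C$. We put $(\operatorname{div}\varphi)_i=\sum_j\varphi_{ij}$ and $\|\varphi\|_1=\sum_{i<j}|\varphi_{ij}|$. For a vector $m$ that is nonnegative on $C$, let

$$Z_C(m)=\{\operatorname{div}\varphi \mid \varphi\text{ is a flow on }C\text{ with }|\varphi_{ij}|\le m_im_j\}.$$

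By (1), $z(x)\in Z_N(p)$ for every $x\in Q$. By the max-flow min-cut theorem in Gale's form [9], $z\in Z_C(m)$ holds if and only if

$$z(C)=0\qquad\text{and}\qquad z(T)\le m(T)\,m(C\setminus T)\quad\text{for all }\emptyset\ne T\subsetneq C. \tag{2}$$

## 2. Timed Trees

Fix a vector $w$ of positive *rates*. We will use $w=p$ and $w=(1,\dots,1)$. Let $m^t=p-tw$. For a nonempty set $C$, let $\tau_C=\min_{j\in C}p_j/w_j$ be the first time at which a job of $C$ has shrunk to zero. The capacity

$$c_{ij}(t)=m^t_i\,m^t_j$$

decreases strictly from $p_ip_j$ to $0$ on $[0,\tau_{\{i,j\}}]$.

**Definition 1 (timed tree).** An *ordered tree* is a rooted binary tree whose leaves are the jobs. We identify each node with the set of leaves below it. Every inner node $C$ has a left child $C^-$ and a right child $C^+$.

A *timed tree* is an ordered tree with a time $t_C\in[0,\tau_C]$ at each inner node, such that times do not decrease from the root towards the leaves. It is *strict* if $t_C<\tau_C$ for all inner nodes. Its *flow* is given by

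$$\varphi_{ij}=-\varphi_{ji}=c_{ij}(t_C)\qquad\text{for } i\in C^+,\ j\in C^- .$$

The timed tree *represents* $x$ if $\operatorname{div}\varphi=z(x)$.

**Lemma 1.** *Every $x\in Q$ is represented by a timed tree, and all timed trees that represent $x$ have the same flow.*

PROOF. For existence, we show the following by induction on $|C|$. If $0\le t_0\le\tau_C$ and $z\in Z_C(m^{t_0})$, then $z$ is the divergence of the flow of a timed tree on $C$ whose times are all at least $t_0$.

For $|C|=1$ we have $z=0$. Otherwise, let $t$ be the largest number in $[t_0,\tau_C]$ with $z\in Z_C(m^t)$. It exists because (2) is a closed condition. Some inequality of (2) is tight at $t$, say the one for $T$. If $t<\tau_C$, this follows from maximality. If $t=\tau_C$, then some job has $m^t_j=0$ and hence $z_j=0$, so we take $T=\{j\}$.

Choose a flow that witnesses $z\in Z_C(m^t)$. By tightness, it equals $c_{ij}(t)$ for all $i\in T$ and $j\in C\setminus T$. Its restrictions to $T$ and $C\setminus T$ have divergences in $Z_T(m^t)$ and $Z_{C\setminus T}(m^t)$. Set $t_C=t$, $C^+=T$ and $C^-=C\setminus T$, and apply the induction hypothesis to these two divergences.

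For uniqueness, suppose that two timed trees represent $x$ and have flows $\varphi\neq\varphi'$. As $\varphi-\varphi'$ has divergence zero, there is a directed cycle all of whose arcs $(i,j)$ satisfy $\varphi_{ij}>\varphi'_{ij}$. Let $C$ and $C'$ be the smallest nodes of the two trees that contain the cycle, and let $t$ be the smaller of their two times. On every arc of the cycle, both $|\varphi_{ij}|$ and $|\varphi'_{ij}|$ are at most $c_{ij}(t)$.

If $t$ is the time of $C$, take an arc from the left to the right child of $C$. It has $\varphi_{ij}=-c_{ij}(t)\le\varphi'_{ij}$. If $t$ is the time of $C'$, take an arc from the right to the left child of $C'$. It has $\varphi'_{ij}=c_{ij}(t)\ge\varphi_{ij}$. Both cases contradict the choice of the cycle. □

We denote this unique flow by $\varphi(x)$.

## 3. Stability of the Flow

Fix a strict timed tree. For an inner node $C$, let $g^C$ be the flow that is supported on the pairs split at $C$, has $\|g^C\|_1=1$, and has $g^C_{ij}$ proportional, with a positive factor, to

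$$-c_{ij}'(t_C)=w_im_j^{t_C}+m_i^{t_C}w_j\qquad\text{for } i\in C^+,\ j\in C^- .$$

The vector $b^C=\operatorname{div}g^C$ is supported on $C$. It sums to $1$ on $C^+$ and to $-1$ on $C^-$.

These $n-1$ vectors are linearly independent. Indeed, in a nontrivial combination take a maximal node $C$ with a nonzero coefficient. The sum of the combination over $C^+$ equals that coefficient. So the $b^C$ form a basis of the space of vectors with sum zero, and we define a norm on that space by

$$\Big\|\sum_C F_C\,b^C\Big\|_*=\sum_C|F_C| .$$

For a node $B$, let $\pi_B$ and $\mu^t_B$ be the probability vectors supported on $B$ and proportional there to $w$ and to $m^t$, respectively. In particular, $\pi_{\{a\}}$ is the unit vector of job $a$.

**Lemma 2.** *Suppose that $\|\pi_{\{a\}}-\pi_N\|_*\le\Lambda$ for all strict timed trees and all jobs $a$. Then $\|\varphi(x)-\varphi(y)\|_1\le2\Lambda\|x-y\|$ for all $x,y\in Q$.*

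PROOF. Consider two strict timed trees on the same ordered tree, with times $t_C,t'_C$ and flows $\varphi,\varphi'$. The midpoints $\bar t_C=(t_C+t'_C)/2$ define a third strict timed tree, and we take $g^C$ and $\|\cdot\|_*$ with respect to it. Since $c_{ij}$ is quadratic,

$$c_{ij}(t_C)-c_{ij}(t'_C)=(t_C-t'_C)\,c'_{ij}(\bar t_C).$$

Hence $\varphi-\varphi'=\sum_CF_Cg^C$ for some scalars $F_C$. The flows $g^C$ have disjoint supports. With $\zeta=\operatorname{div}(\varphi-\varphi')$, which has sum zero, we obtain

$$\|\varphi-\varphi'\|_1=\|\zeta\|_*=\Big\|\sum_a\zeta_a(\pi_{\{a\}}-\pi_N)\Big\|_*\le\Lambda\|\zeta\|_1 .$$

The inequality between the outer terms extends to trees that are not strict: multiply all times by $1-\varepsilon$ and let $\varepsilon\to0$.

For an ordered tree $\mathcal T$, let $Q_{\mathcal T}$ be the set of points of $Q$ represented by some choice of times on $\mathcal T$. By (1), the claim holds for $x,y\in Q_{\mathcal T}$. These finitely many sets are compact, and they cover $Q$ by Lemma 1.

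Now let $x,y$ be arbitrary, and walk along the segment from $x$ to $y$. At any point $x'\neq y$, some $Q_{\mathcal T}$ contains later points arbitrarily close to $x'$, and therefore contains $x'$. Move to the last point of the segment in that set. No set is used twice, so we reach $y$ in finitely many steps. Adding the inequalities for these steps proves the lemma. □

To bound $\Lambda$, we need a formula for $b^C$. Let $B,B'$ be the children of $C$ in either order, let $t=t_C$, and put

$$\alpha=\frac{w(B)}{w(C)},\qquad\theta=\frac{m^t(B)}{m^t(C)},\qquad\alpha'=1-\alpha,\qquad\theta'=1-\theta,\qquad S=\alpha\theta'+\theta\alpha' .$$

Summing $w_im^t_j+m^t_iw_j$ over the opposite child gives

$$\pm b^C=\frac{\alpha\theta'\pi_B+\theta\alpha'\mu^t_B}{S}-\frac{\theta\alpha'\pi_{B'}+\alpha\theta'\mu^t_{B'}}{S}.$$

In terms of the *mismatch* $r^t_B=\pi_B-\mu^t_B$, which vanishes for leaves, this reads

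$$\pi_B-\pi_{B'}=\pm b^C+\frac{\theta\alpha'}{S}\,r^t_B-\frac{\alpha\theta'}{S}\,r^t_{B'} . \tag{3}$$

Let $R$ be the supremum of $\|r^s_C\|_*$ over all inner nodes $C$ and all $s\in[0,t_C]$.

**Lemma 3.** *In every strict timed tree, each job $a$ satisfies*

$$\|\pi_{\{a\}}-\pi_N\|_*\le(1+R)\ln\frac{w(N)}{w_a}.$$

PROOF. By (3), $\|\pi_B-\pi_{B'}\|_*\le1+R$. Moreover, $\pi_B-\pi_C=\alpha'(\pi_B-\pi_{B'})$ and $\alpha'\le\ln(1/\alpha)$. Therefore

$$\|\pi_B-\pi_C\|_*\le(1+R)\ln\frac{w(C)}{w(B)} .$$

Sum this along the path from the root to $a$. □

For $w=p$ we have $m^t=(1-t)w$, and so $R=0$. For equal rates, the mismatch of a node is passed on to both of its children. The next lemma shows that enough of it is lost at each step.

**Lemma 4.** *If $w=(1,\dots,1)$, then $R\le1+\sqrt{2\ln n}$ in every strict timed tree.*

PROOF. Fix $\lambda>0$ and let $\psi(k)=1+\lambda+(\ln k)/(2\lambda)$. We prove by induction from the leaves that $\|r^s_C\|_*\le\psi(|C|)$ for all $s\in[0,t_C]$. Leaves have mismatch zero, so they satisfy this bound.

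Let $t=t_C$. For $s\le t$ we have $m^s=m^t+(t-s)w$. Thus $\mu^s_C$ is a convex combination of $\mu^t_C$ and $\pi_C$, and $r^s_C$ is a multiple of $r^t_C$ by a factor in $[0,1]$. It therefore suffices to treat $s=t$.

Put $\delta=\alpha-\theta=\alpha\theta'-\theta\alpha'$, and note that $|\delta|\le S$. We have

$$r^t_C=\delta(\pi_B-\pi_{B'})+\theta r^t_B+\theta' r^t_{B'} .$$

Substituting (3) yields

$$r^t_C=\pm\delta\, b^C+\gamma\, r^t_B+\gamma' r^t_{B'}, \tag{4}$$

where

$$\gamma=\theta+\frac{\delta\theta\alpha'}{S}=\alpha\Big(1-\frac{\delta\theta'}{S}\Big),\qquad\gamma'=\theta'-\frac{\delta\alpha\theta'}{S}=\alpha'\Big(1+\frac{\delta\theta}{S}\Big).$$

Both coefficients are nonnegative, and

$$\gamma+\gamma'=1-\frac{\delta^2}{S},\qquad\gamma\alpha'+\gamma'\alpha=\alpha\alpha'\Big(2+\frac{\delta(\theta-\theta')}{S}\Big)\ge\alpha\alpha' . \tag{5}$$

Next let $q=2\alpha\alpha'$. Then $S=q+\delta(\alpha-\alpha')\le q+|\delta|$. The inequality of arithmetic and geometric means gives

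$$|\delta|\,(q+|\delta|)\le(1+\lambda)\delta^2+\frac{q^2}{4\lambda}.$$

Dividing by $q+|\delta|\ge\max\{S,q\}$, we get

$$|\delta|\le(1+\lambda)\frac{\delta^2}{S}+\frac{\alpha\alpha'}{2\lambda}. \tag{6}$$

As $|B|=\alpha|C|$ and $\ln\alpha\le-\alpha'$, we have $\psi(|B|)\le\psi(|C|)-\alpha'/(2\lambda)$. Likewise, $\psi(|B'|)\le\psi(|C|)-\alpha/(2\lambda)$. The induction hypothesis applies to $r^t_B$ and $r^t_{B'}$, because the time of an inner child is at least $t$. So (4) and (5) give

$$\|r^t_C\|_*\le|\delta|+\Big(1-\frac{\delta^2}{S}\Big)\psi(|C|)-\frac{\alpha\alpha'}{2\lambda}\le\psi(|C|),$$

where the last step uses (6) and $\psi(|C|)\ge1+\lambda$. Finally, choose $\lambda=\sqrt{(\ln n)/2}$. □

## 4. Lottery Rules for the Single Machine Scheduling Polytope

We turn flows into schedules by adding noise that does not depend on $x$.

**Lemma 5.** *Let $\eta$ be a random flow such that $\eta_{ij}$ is uniform on $[-p_ip_j,p_ip_j]$ for all $i\ne j$. Suppose that for each $x\in Q$ the signs $\sigma_{ij}=\operatorname{sign}(\varphi_{ij}(x)+\eta_{ij})$ almost surely describe a schedule $V(x)$. Then $V$ is a lottery rule, and*

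$$\mathbb E\,d\big(V(x),V(y)\big)=\tfrac12\|\varphi(x)-\varphi(y)\|_1 .$$

PROOF. Since $|\varphi_{ij}(x)|\le p_ip_j$, we have $p_ip_j\,\mathbb E\,\sigma_{ij}=\varphi_{ij}(x)$. By (1), $z(\mathbb E\,V(x))=\operatorname{div}\varphi(x)=z(x)$, so the mean is $x$. The pair $\{i,j\}$ is ordered differently in $V(x)$ and $V(y)$ when $-\eta_{ij}$ lies between $\varphi_{ij}(x)$ and $\varphi_{ij}(y)$. This has probability $|\varphi_{ij}(x)-\varphi_{ij}(y)|/(2p_ip_j)$. □

**Theorem 6.** *For all positive processing times there is a lottery rule with stretch at most $\ln(P/p_{\min})$. For each $x\in Q$ it uses at most $2n-1$ schedules, and the lottery can be computed in $O(n^2)$ time.*

PROOF. Take $w=p$. Draw independently a uniform $U\in[0,1]$ and a uniform $\xi\in\{-1,1\}$, and let

$$\eta_{ij}=\xi\,U p_ip_j\operatorname{sign}(i-j).$$

Consider a timed tree that represents $x$, and put $s_C=(1-t_C)^2$. A pair split at $C$ follows the order of the tree if $U<s_C$. If $U>s_C$, it follows the order of the indices or its reverse, according to $\xi$.

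The values $s_C$ do not increase towards the leaves. So the maximal inner nodes with $s_C<U$, together with the leaves outside them, form an ordered partition of $N$. The signs describe the schedule that processes these blocks from left to right and sorts each block by increasing or decreasing index. Lemmas 2, 3 and 5 with $R=0$ now give the bound on the stretch.

The $n-1$ values $s_C$ cut $[0,1]$ into $n$ intervals, some possibly empty. Each yields at most two schedules, and the lowest yields only one. This makes at most $2n-1$ schedules.

For the running time we use Algorithm 1 of [12]. By the proof of [12, Thm. 5], it writes $x=\sum_k\kappa_kq^k$ as a convex combination in $O(n^2)$ time. Here the $q^k$ are the centers of the faces that belong to a chain of at most $n$ successively coarser ordered partitions. Such a center is the average of any schedule consistent with the partition and its blockwise reversal.

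Choose an ordered tree that respects these partitions and has all their blocks as nodes. Let $s_C$ be the total weight of the partitions in which $C$ is not contained in a block. By (1), the times $t_C=1-\sqrt{s_C}$ represent $x$. Our rule therefore selects the partition $k$ with $\kappa_1+\dots+\kappa_{k-1}\le U<\kappa_1+\dots+\kappa_k$ and sorts its blocks by index in the direction $\xi$. Each of these schedules can be written down in $O(n)$ time. □

For $p_j=2^j$, the bound of Theorem 6 is linear in $n$. Equal rates remove the dependence on $p$. The corresponding rule is Algorithm 1.

**Algorithm 1:** Lottery rule with equal rates

**input:** processing times $p$, point $x\in Q$
**shared randomness:** independent uniform $U_j\in[0,p_j]$ for $j\in N$, and $\xi\in\{-1,1\}$
**output:** a schedule

1. Find a timed tree that represents $x$ for $w=(1,\dots,1)$.
2. Give each leaf the list that consists of its job.
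3. Process the inner nodes $C$ from the leaves upwards:
   - Concatenate the lists of $C^-$ and $C^+$, and let $E_C=\{j\in C\mid U_j<t_C\}$.
   - If $\xi=1$, move $E_C$ to the front, in increasing order of $U_j$.
   - If $\xi=-1$, move $E_C$ to the back, in decreasing order of $U_j$.
4. Return the list of the root.

**Theorem 7.** *For all positive processing times, Algorithm 1 is a lottery rule with stretch at most $\big(2+\sqrt{2\ln n}\,\big)\ln n$.*

PROOF. Let $U_{ij}=\min\{U_i,U_j\}$ and

$$\eta_{ij}=\xi\operatorname{sign}(U_i-U_j)\,c_{ij}(U_{ij}).$$

For $0\le t\le\min\{p_i,p_j\}$ we have $\Pr[U_{ij}>t]=c_{ij}(t)/(p_ip_j)$. Hence $c_{ij}(U_{ij})$ is uniform on $[0,p_ip_j]$, and the independent sign $\xi$ makes $\eta_{ij}$ uniform on $[-p_ip_j,p_ip_j]$.

Consider a pair $\{i,j\}$ split at $C$. We ignore ties, which have probability zero. If $U_{ij}>t_C$, then neither job is moved at $C$ or at an ancestor of $C$, since ancestors have times at most $t_C$. The pair keeps the order of the tree, so $\sigma_{ij}=\operatorname{sign}\varphi_{ij}(x)$. In this case $|\eta_{ij}|<|\varphi_{ij}(x)|$.

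If $U_{ij}<t_C$, then the move at $C$ sets $\sigma_{ij}=\xi\operatorname{sign}(U_i-U_j)$, and any later move of either job sets the same sign. In this case $|\eta_{ij}|>|\varphi_{ij}(x)|$.

In both cases $\sigma_{ij}=\operatorname{sign}(\varphi_{ij}(x)+\eta_{ij})$. The theorem follows from Lemmas 2–5. □

The tree in step 1 can be found with polynomially many arithmetic operations, comparisons and square roots. The violation $z(T)-m^t(T)\,m^t(C\setminus T)$ in (2) is a convex function of the pair $(z(T),m^t(T))$. For $t<\tau_C$ it is therefore maximized by an initial or final segment of the jobs sorted by $z_j/m^t_j$. This order changes at $O(|C|^2)$ values of $t$. So each step in the proof of Lemma 1 needs only polynomially many sets $T$, and each set gives a quadratic inequality in $t$.

## 5. A Lower Bound for Every Lottery Rule

**Theorem 8.** *For all positive processing times, every lottery rule has stretch at least $\frac12\lfloor\log_2n\rfloor$.*

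PROOF. Let $V$ have finite stretch $L$. Put $h=\lfloor\log_2n\rfloor$ and $M=2^h$, and let $v$ be the schedule $1,2,\dots,n$. We call the position between jobs $k$ and $k+1$ *cut* $k$. A pair $e=(i,j)$ with $i<j$ *spans* cut $k$ if $i\le k<j$.

*Coordinates near $v$.* For $D=(D_1,\dots,D_{M-1})\ge0$, set $D_k=0$ for all other $k$, and define

$$x(D)_j=v_j+\frac{D_j-D_{j-1}}{p_j}.$$

If $v^k$ is obtained from $v$ by swapping $k$ and $k+1$, then $x(D)=v+\sum_kD_k(v^k-v)/(p_kp_{k+1})$. So $x(D)\in Q$ for all small $D\geq 0$.

For $e=(i,j)$, let $f_e(D)$ be $p_ip_j$ times the probability that $j$ precedes $i$ in $V(x(D))$. For any schedule $v'$, the sum $\sum_{j\le k}p_j(v'_j-v_j)$ is the total weight of the inverted pairs that span $k$. Taking expectations gives

$$\sum_{e\text{ spans }k}f_e(D)=D_k . \tag{7}$$

In particular, $f_e=0$ unless both jobs of $e$ lie in $\{1,\dots,M\}$. From now on we consider only such pairs. The stretch bound implies

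$$\sum_e|f_e(D)-f_e(D')|\le L\,\|x(D)-x(D')\| . \tag{8}$$

If $D'$ arises from $D$ by adding $s$ to the coordinates $a,\dots,b-1$, the right-hand side equals $2L|s|$.

*Separating the scales.* For $0\le\ell<h$, divide $\{1,\dots,M\}$ into $2^\ell$ equal intervals, the *blocks of depth* $\ell$. Each cut $k<M$ is the middle of exactly one block, whose depth we call $\operatorname{dep}(k)$. For a pair $e$, let $\operatorname{top}(e)$ be the middle cut of the smallest block that contains both jobs, and let $\operatorname{dep}(e)=\operatorname{dep}(\operatorname{top}(e))$. Then $e$ spans $\operatorname{top}(e)$, and all other cuts spanned by $e$ have larger depth.

For small $\varepsilon>0$, consider the box $0\le D_k\le\varepsilon^{\,h-\operatorname{dep}(k)}$. By (8), the functions $f_e$ are Lipschitz on it, and hence differentiable almost everywhere. Let $A^\varepsilon_{e,k}$ be the average of $\partial f_e/\partial D_k$ over the box. By (7), we have $0\le f_e\le D_{\operatorname{top}(e)}\le\varepsilon^{\,h-\operatorname{dep}(e)}$. Integrating along the $k$-th coordinate therefore gives

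$$|A^\varepsilon_{e,k}|\le\varepsilon^{\,\operatorname{dep}(k)-\operatorname{dep}(e)} .$$

Also $|A^\varepsilon_{e,k}|\le2L$ by (8), so $A^\varepsilon$ converges to a matrix $A$ along some sequence $\varepsilon\to0$. Differentiating (7) and (8), averaging over the box, and passing to the limit, we obtain

$$\sum_{e\text{ spans }l}A_{e,k}=\mathbf 1[k=l]\qquad\text{for }1\le k,l<M, \tag{9}$$

$$\sum_e\Big|\sum_{a\le k<b}A_{e,k}\Big|\le2L\qquad\text{for }1\le a<b\le M. \tag{10}$$

The bound on $A^\varepsilon_{e,k}$ gives in addition

$$A_{e,k}=0\qquad\text{whenever }\operatorname{dep}(k)>\operatorname{dep}(e). \tag{11}$$

*A random direction.* Choose $a\in\{1,\dots,M/2\}$ and $b\in\{M/2+1,\dots,M\}$ independently and uniformly. Let

$$G_e=\sum_{a\le k<b}A_{e,k},\qquad Y_l=\sum_{e:\ \operatorname{top}(e)=l}G_e .$$

By (10), $\sum_l|Y_l|\le2L$. By (9),

$$Y_l=\mathbf 1[a\le l<b]-\sum_{\substack{e\text{ spans }l\\ \operatorname{dep}(e)<\operatorname{dep}(l)}}G_e . \tag{12}$$

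For the cut $l=M/2$ of depth zero, this gives $Y_l=1$.

Now fix $1\le\ell<h$, and condition on the two blocks of depth $\ell$ that contain $a$ and $b$. These blocks determine which cuts of depth less than $\ell$ satisfy $a\le k<b$. By (11), they therefore determine $G_e$ for all pairs with $\operatorname{dep}(e)<\ell$.

Let $l$ be the middle cut of either block. The sum in (12) is then a constant, while the indicator is $0$ or $1$ with equal probability. So the conditional expectation of $|Y_l|$ is at least $1/2$. There are two such cuts for each of the $h-1$ depths, and all of them are distinct. Hence

$$2L\ge\mathbb E\sum_l|Y_l|\ge1+(h-1)=h .$$

□

The proof uses the stretch only through (8), which concerns precedence probabilities. The bound thus remains valid if the lotteries for each pair $x,y$ may be coupled separately.

For the permutahedron, Theorems 6 and 8 place the optimal stretch between $\frac12\lfloor\log_2n\rfloor$ and $\ln n$. More generally, $\ln(P/p_{\min})\le\ln n+\ln(p_{\max}/p_{\min})$, so the optimal stretch is $\Theta(\log n)$ whenever $p_{\max}/p_{\min}\le n^{O(1)}$.

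## 6. Conclusions

We have not determined the order of the optimal stretch for processing times with superpolynomial ratios. It lies between $\Omega(\log n)$ and $O(\log^{3/2}n)$.

Two further questions remain. The rule of Theorem 6 uses up to $2n-1$ schedules, whereas Carathéodory's theorem, and its algorithmic versions [10, 12], need only $n$. We do not know whether logarithmic stretch is possible with $n$ schedules. Also, Theorem 8 assumes that the lottery depends only on the current point. It leaves open whether a rule that remembers earlier points can follow a moving point with smaller overhead.
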